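\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Nb}{\mathcal{N}_m}

\title[]{An Exact Efficiency Bound for Merged Survey Datasets with Label-Dependent Visibilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider estimation of a smooth function of bounded population means when a main survey of size $m$ is merged with further observations, each with its own known visibility function. The observations are independent, the visibility of the main survey is bounded away from zero, and in every part of the sample space the added data are expected to outnumber the main survey by at most a constant factor. Nothing else is assumed about the added visibilities. We weight each pooled value by the conditional probability that it came from the main survey. The resulting estimator is asymptotically normal and has a consistent variance estimator. It is locally asymptotically minimax, with the exact constant, over uniform neighbourhoods that shrink more slowly than any power of $m$. Its variance can exceed the Fisher information bound by an arbitrarily large factor, so that bound is not the efficiency bound of the problem. The conditional likelihood estimator of a bounded scalar tilt in the main visibility is efficient in the same sense whenever its information is of order $m$. We illustrate the results on a survey supplemented by one unit from each of many small areas.
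\end{abstract}

\maketitle

\section{Introduction}

Large survey files are often assembled from sources with different designs. Chaudhuri and Handcock (2018) describe the effect of a design on the $i$th observation by its conditional visibility $\nu_i$, the expected inclusion probability given the recorded variables. If $F$ is the population distribution, the observation has distribution $\nu_i\,dF/\Upsilon_i$, where $\Upsilon_i=\int\nu_i\,dF$ is the visibility factor. Merged files are one of their motivations. Their conditional empirical likelihood, however, rests on their Assumption 3, that $\Upsilon_i$ does not depend on the label $i$. Without it there can be one unknown factor for each observation. This is an incidental parameter problem in the sense of Neyman and Scott (1948), in which the parameters are tied to one another through $F$. We ask how accurately the population can then be estimated, and by what method.

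For a fixed number of large samples the answer is classical. The non-parametric likelihood estimator of Vardi (1985) attains the Fisher information bound (Gill, Vardi and Wellner, 1988). Bounds of the same kind for a single survey are given by Morikawa, Terada and Kim (2022) and Chiba and Morikawa (2026). Observation-specific visibilities occur in truncated data (Efron and Petrosian, 1999) and in paired comparisons, where recent work bounds the errors of the individual scores on general graphs (Chen, 2023; Yang and Ma, 2026).

When the incidental parameters cannot be estimated consistently, exact efficiency results are available if the data split into independent strata, each with a nuisance parameter of its own. One conditions on a sufficient statistic (Andersen, 1970), and obtains a lower bound by treating the nuisance parameters as random (Lindsay, 1983; Bickel and Klaassen, 1986; Strasser, 1996). Overlapping visibilities admit no such splitting, and we know of no exact efficiency bound for them in this regime.

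In this article we find the bound for every collection of known visibilities, provided that the observations are independent and that a main survey covers the added data in the sense of Assumption \ref{as:2} below. The bound is the variance of the conditional expectation of the linearised Chaudhuri--Handcock estimator given the unlabelled pooled values. The added observations may be sparse, dense or a mixture of the two, and they may overlap in any pattern.

The conditional weights themselves are not new. They occur in weighted conformal prediction (Tibshirani et al., 2019), and Barber et al.\ (2024) study their law of large numbers. Harchaoui, Liu and Pal (2020) prove a central limit theorem for a conditional expectation of the same type, for a fixed square-integrable kernel with a spectral gap. There the statistic is asymptotically linear. In our setting it need not be, since interactions between observations can contribute to the leading term.

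Our argument has two parts. We first show that the estimator is close to a polynomial of bounded degree in the data, uniformly over designs. This uses the monomer--dimer theory of Heilmann and Lieb (1972) and Godsil (1981), and the idea of recovering a partition function from its Taylor coefficients (Barvinok, 2016). We then construct priors on $F$ for which this polynomial is the marginal log-likelihood ratio. Priors with prescribed moments are a familiar device in lower bounds (Lepski, Nemirovski and Spokoiny, 1999). Here they supply the directions that the usual tangent space misses. We end with an illustration in which the new bound and the Fisher bound can both be computed.

\section{Model and Design Specification}

\subsection{Basic Assumptions and Notations}
The recorded variables take values in a standard Borel space and have an unknown population distribution $F$. We write $Fg=\int g\,dF$. There are $n$ added observations $V_1,\dots,V_n$ with visibilities $\nu_1,\dots,\nu_n\ge0$. There are also $m$ main observations $V_{n+1},\dots,V_{n+m}$ with a common visibility $\nu_0$. Put $\nu_j=\nu_0$ for $j>n$.

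\begin{assumption}[Independence given selection]\label{as:1}
The observations are independent and $V_j$ has distribution $dG_j=\nu_j\,dF/\Upsilon_j$, where $0<\Upsilon_j=F\nu_j<\infty$. Each function $\nu_j$ is known up to a constant factor.
\end{assumption}

Thus the composite likelihood of Chaudhuri and Handcock is taken to be exact. This is the case, conditionally on the selected labels, when units are selected independently with probabilities determined by their own design variables. We do not treat dependent selection.

\subsection{Design Specification}
\begin{assumption}[Coverage by the main survey]\label{as:2}
The function $\nu_0$ is bounded away from zero, and there is a constant $\Delta\ge1$ such that $\sum_{i=1}^nG_i(B)\le\Delta\,mG_0(B)$ for every measurable set $B$.
\end{assumption}

Write $\Lambda=mG_0$ and $a_j=dG_j/d\Lambda$. We choose versions such that, everywhere,
\begin{equation}\label{eq:a}
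\sum_{i=1}^na_i\le\Delta,\qquad\sum_{j=1}^{n+m}a_j\le1+\Delta,\qquad\int a_j\,d\Lambda=1 .
\end{equation}
In particular $n\le\Delta m$. As an example, let $\nu_0=1$ and let the $\nu_i$ be indicators of any sets of probability at least $c/m$, with no point in more than $d$ of them. Assumption \ref{as:2} then holds with $\Delta=\max(1,d/c)$, although each set may contain only a few observations.

\subsection{Model specification}
The parameter is $\theta(F)=\chi(F\psi)$. Here $\psi$ is a bounded vector-valued function, and the real function $\chi$ is continuously differentiable near $F\psi$. Proportions, ratios and least squares coefficients of bounded variables are of this form. Define
\begin{equation}\label{eq:f}
f=\nabla\chi(F\psi)^T(\psi-F\psi)\,\Upsilon_0/\nu_0 .
\end{equation}
This function is bounded and $G_0f=0$. We suppose that $G_0f^2>0$.

In all limits $m\to\infty$, while $F,\nu_0,\psi,\chi$ and $\Delta$ stay fixed. The number $n$ and the functions $\nu_1,\dots,\nu_n$ may change with $m$ in any way that respects the two assumptions.

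\section{Conditional Weights to Incorporate the Added Observations}

Let $\Omega$ be the collection of all $n+m$ values with their labels removed. We call its elements \emph{points}, and we reserve the word \emph{label} for $1,\dots,n$. Given $\Omega$, an injective assignment $\sigma$ of labels to points has probability proportional to
\begin{equation}\label{eq:post}
\prod_{i=1}^n\nu_i(V_{\sigma(i)})/\nu_0(V_{\sigma(i)}).
\end{equation}
Both $F$ and the visibility factors have cancelled. The unassigned points form the main survey. Let $p_j$ be the probability under \eqref{eq:post} that point $j$ is unassigned, and $p_{jk}$ the probability that both $j$ and $k$ are. We define
\begin{equation}\label{eq:est}
\hat F=\frac{\sum_j\{p_j/\nu_0(V_j)\}\,\delta_{V_j}}{\sum_jp_j/\nu_0(V_j)},\qquad\hat\theta=\chi(\hat F\psi).
\end{equation}
If all the visibilities are equal, then $p_j$ is constant and $\hat F$ is the estimator of Chaudhuri and Handcock. In general $p_j$ and $p_{jk}$ are ratios of permanents of non-negative matrices. They can be approximated to inverse polynomial relative error in randomised polynomial time (Jerrum, Sinclair and Vigoda, 2004).

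For a bounded function $g$ put
\[
S(g)=\sum_{j>n}g(V_j),\qquad H(g)=E\{S(g)\mid\Omega\}=\sum_jp_jg(V_j),\qquad W(g)=\Var\{S(g)\mid\Omega\}.
\]
The quantity that will turn out to be the efficiency bound is
\begin{equation}\label{eq:v}
v_m=\Var H(f)/m .
\end{equation}
The Fisher information bound, on the same scale, is
\[
v_m^{\rm Fisher}=\sup_{g\text{ bounded}}\frac{m\{G_0(fg)\}^2}{\sum_j\Var_{G_j}g}.
\]
Since $\sum_jg(V_j)$ is a function of $\Omega$, its covariance with $H(f)$ is $mG_0(fg)$. The Cauchy--Schwarz inequality and the choice $g=f$ therefore give
\begin{equation}\label{eq:order}
G_0f^2/(1+\Delta)\le v_m^{\rm Fisher}\le v_m\le G_0f^2 .
\end{equation}
The last term is the asymptotic variance obtained from the main survey alone.

\section{A Characterisation of the Estimator}

\subsection{Connection to the monomer--dimer model}
In this section $f$ is any function with $|f|\le1$. A matching $M$ is a set of label--point pairs in which no label and no point occurs twice. For any finite collection $\Omega$ of points define
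\begin{equation}\label{eq:Z}
Z(z,\tau;\Omega)=\sum_M\ \prod_{(i,j)\in M}z\,a_i(V_j)\prod_{j\text{ unmatched}}e^{\tau f(V_j)},\qquad
H_z(\Omega)=\partial_\tau\log Z\big|_{\tau=0}.
\end{equation}
For $z=\infty$ we replace $Z$ by its leading coefficient as a polynomial in $z$. For the actual data this is almost surely the sum over the matchings that use every label. Hence the first two $\tau$-derivatives of $\log Z(\infty,\tau;\Omega)$ at zero are $H(f)$ and $W(f)$.

\begin{lemma}\label{lem:HL}
If $\re z>0$ and $|\im\tau|<\pi/4$, then $Z\ne0$. If $\re z>0$ or $z=\infty$, and $\tau$ is real, then deleting one point changes each of the first three $\tau$-derivatives of $\log Z$ by at most an absolute constant.
\end{lemma}

\subsection{General Result}
Attach to the observations independent uniform marks $u_j\in[0,1]$. They are used only in the analysis, and where convenient we regard the mark as part of $V_j$. For a bounded function $\varphi$ of a marked value, let $C_l(\varphi)$ be the coefficient of $z^l$ in
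\[
\log\sum_M\prod_{(i,j)\in M}z\,\varphi(V_j)\,a_i(V_j).
\]

\begin{theorem}\label{thm:approx}
For every $\eta>0$ and $\Delta$ there are $t\in(0,1)$, an integer $k\ge1$ and real numbers $\beta_0,\beta_{lq}$, depending on nothing else, with the following property. Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, $|f|\le1$ and $G_0f=0$. Put $\varphi_q=(1-qf/k)1\{u\le t\}$ and
\begin{equation}\label{eq:A}
A=\beta_0\sum_jf(V_j)1\{u_j\le t\}+\sum_{l=1}^k\sum_{q=0}^k\beta_{lq}C_l(\varphi_q).
\end{equation}
Then $\Var\{H(f)-A\}\le\eta^2m$.
\end{theorem}

The statistic $A$ has a simple structure. Fix a connected bipartite multigraph with $p\ge1$ vertices on one side and $q\ge0$ on the other. We call
\begin{equation}\label{eq:T}
T=\sum_{j_1,\dots,j_p}\ \sum_{i_1,\dots,i_q}c_{\mathbf j,\mathbf i}\prod_{r=1}^pg_r(V_{j_r})\prod_{\text{edges }(r,r')}a_{i_{r'}}(V_{j_r})
\end{equation}
a \emph{connected statistic}. The sums run over distinct observations and distinct labels, and the constants $c_{\mathbf j,\mathbf i}$ and functions $g_r$ are uniformly bounded. We use the same name for a sum of a bounded number of such statistics.

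Each $S(g)$ is a connected statistic. So is $C_l(\varphi)$, because the logarithm of a matching polynomial is additive over the components of the graph, and so a monomial with disconnected support has coefficient zero. Hence $A$ is a connected statistic.

\begin{lemma}\label{lem:mom}
Suppose \eqref{eq:a} holds and the observations are independent with laws $G_j'$ satisfying $|dG_j'/dG_j-1|\le\delta\le1/2$. Then joint cumulants of any fixed order of connected statistics are $O(m)$. Their covariances differ from those under the laws $G_j$ by $O(\delta m)$.
\end{lemma}

\section{Asymptotic Properties and the Efficiency Bound}

Let $\delta_m\to0$ with $m^c\delta_m\to\infty$ for every $c>0$, for instance $\delta_m=1/\log m$. Define
\[
\Nb=\{F':\ |dF'/dF-1|\le\delta_m\}.
\]
Throughout, $\mathsf N$ is a standard normal variable. The loss $\ell\ge0$ is bounded, continuous, even and non-decreasing on $[0,\infty)$.

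\subsection{Asymptotic normality and standard errors}
Let $\hat f$ be \eqref{eq:f} with $F$ replaced by $\hat F$ and $\Upsilon_0$ by $\hat F\nu_0$. Put
\[
\hat v=-\frac1m\sum_{j\ne k}p_{jk}\,\hat f(V_j)\hat f(V_k).
\]
When $n=0$ this is the usual sandwich estimator $m^{-1}\sum_j\hat f(V_j)^2$.

\begin{theorem}\label{thm:clt}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold. Under any sequence $F_m\in\Nb$,
\[
\sqrt{m/v_m}\,\{\hat\theta-\theta(F_m)\}\Longrightarrow\mathsf N\qquad\text{and}\qquad\hat v/v_m\to1\text{ in probability}.
\]
\end{theorem}

\subsection{The efficiency bound}
The following is our main result.

\begin{theorem}\label{thm:lam}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold. Then
\[
\lim_{m\to\infty}\ \inf_{\tilde\theta}\ \sup_{F'\in\Nb}E_{F'}\,\ell\Big(\sqrt{m/v_m}\,\{\tilde\theta-\theta(F')\}\Big)=E\ell(\mathsf N),
\]
and $\hat\theta$ attains this limit. The infimum is over all estimators. They may use the labels, and they may depend on the centre $F$ of the neighbourhood.
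\end{theorem}

Taking $\ell(x)=\min(x^2,c)$ and letting $c\to\infty$ shows that every estimator has maximal mean squared error at least $\{1-o(1)\}v_m/m$ on $\Nb$. The same is then true on any fixed uniform neighbourhood of $F$.

The usual one-dimensional submodels can only yield $v_m^{\rm Fisher}$, because their scores are sums over single observations. The next lemma provides mixtures of distributions in $\Nb$ whose score is the non-linear statistic $A$.

\begin{lemma}\label{lem:prior}
Let $A$ be as in Theorem \ref{thm:approx}, with $\eta$ fixed. There are priors $\Pi_h$, $h\in\mathbb R$, on marked population distributions, with corresponding marginal laws $\bar P_h$ of the data, and there is an event $\mathcal E$, such that the following hold uniformly for bounded $h$.
\begin{enumerate}
\item $\Pi_h$ is supported on distributions with $|dF'/dF-1|=O(m^{-1/(4k)})$, and $\bar P_h(\mathcal E)\to1$.
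\item Uniformly on $\mathcal E$, $\log(d\bar P_h/d\bar P_0)=hA/\sqrt m+c_{m,h}+o(1)$, where $c_{m,h}$ is not random.
\item For every connected statistic $T$, the variance of $E_{F'}T$ under $\Pi_h$ is $o(m)$.
\end{enumerate}
\end{lemma}

\subsection{An unknown parameter in the visibility}
The visibility of the main survey may itself have to be estimated. Suppose it is $\nu_0e^{\alpha b}$, where $b$ is a fixed known bounded function and $\alpha$ is an unknown scalar. We centre the neighbourhood at $\alpha=0$, which loses no generality. Let $\hat\alpha$ maximise the conditional probability of the observed assignment given $\Omega$, obtained by normalising \eqref{eq:post} with $\nu_0e^{\alpha b}$ in place of $\nu_0$. If there is no maximiser, put $\hat\alpha=0$. This is a permutation likelihood of the kind introduced by Kalbfleisch (1978). Write $I_m=EW(b)/m$.

\begin{theorem}\label{thm:alpha}
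Suppose Assumptions \ref{as:1} and \ref{as:2} hold at $\alpha=0$, and $\liminf I_m>0$. Then
\[
\lim_{m\to\infty}\ \inf_{\tilde\alpha}\ \sup_{|\alpha|\le\delta_m,\ F'\in\Nb}E_{\alpha,F'}\,\ell\Big(\sqrt{mI_m}\,(\tilde\alpha-\alpha)\Big)=E\ell(\mathsf N),
\]
and $\hat\alpha$ attains this limit.
\end{theorem}

Thus conditioning costs nothing asymptotically, even when the supports of the $\nu_i$ form one connected system that cannot be divided into strata.

\section{Illustration with One Added Unit per Area}

Let $V=(x,y)$ be uniform on $[0,1]\times\{0,1\}$, where $x$ is a location and $y$ a vote. Let $\nu_0=1$ and let $\theta$ be the proportion with $y=1$, so that $f=y-1/2$. Divide $[0,1]$ into $n$ equal areas and let $\nu_i$ be the indicator of the $i$th area. Suppose $m/n\to\rho\in(0,\infty)$. We use disjoint areas only because they give closed forms.

If area $i$ contains $R_i$ main observations, each of its $R_i+1$ points has $p_j=R_i/(R_i+1)$. Therefore $4v_m=(n/m)E\{R_1^2/(R_1+1)\}$, and $R_1$ is asymptotically Poisson with mean $\rho$. The Fisher bound is the variance of the pooled sample proportion. Indeed that statistic, once centred, is itself a score, and it has covariance $F(fg)$ with every score $\sum_jg(V_j)$. Hence
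\[
4v_m\to1-\frac1\rho+\frac{1-e^{-\rho}}{\rho^2},\qquad4v_m^{\rm Fisher}\to\frac{\rho}{1+\rho}.
\]

\begin{table}[ht]
\caption{Limiting variances relative to that of the main survey alone.}
\begin{tabular}{|l|c|c|c|c|}\hline
$\rho$&$10$&$1$&$0.1$&$\downarrow0$\\\hline
Fisher bound&$0.909$&$0.500$&$0.091$&$0$\\\hline
Efficiency bound&$0.910$&$0.632$&$0.516$&$0.5$\\\hline
\end{tabular}
\end{table}

The ratio of the two bounds tends to infinity as $\rho\downarrow0$. At $\rho=0.1$ the Fisher bound suggests that the added data reduce the variance elevenfold. By Theorem \ref{thm:lam} no method can even halve it.

The pooled proportion fails because its bias on $\Nb$ can be of order $\delta_m^2$. The bias is proportional to the covariance between the sizes of the areas and their proportions. It would be negligible on neighbourhoods of radius $o(m^{-1/4})$, so some lower limit on $\delta_m$ is needed in Theorem \ref{thm:lam}.

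The same example shows why we condition instead of maximising the composite likelihood. Take $\nu_i=1+3y$ on the $i$th area. The likelihood factorises into a multinomial term for the sizes of the areas and a term for each area proportion $\theta_i$. Maximisation gives the estimate $\sum_iR_i\tilde\theta_i/m$.

Consider an area with $R_i=1$. Its two votes differ with probability $1/2$. In that case $\tilde\theta_i$ maximises $\theta_i(1-\theta_i)/(1+3\theta_i)$ and equals $1/3$, whereas \eqref{eq:est} uses $1/5$. If the votes agree, the two methods agree. A limiting fraction $e^{-\rho}$ of the main survey lies in such areas. The likelihood estimate therefore exceeds $\hat\theta$ by at least $e^{-\rho}/15-(1-e^{-\rho})-o_p(1)$, and it is inconsistent for $\rho\le0.05$.

\appendix
\section{Proofs}

Constants $C$ do not depend on $m$ or on the added visibilities. For a function $\Phi$ of the marked points write $D_j\Phi=\Phi(\Omega)-\Phi(\Omega-j)$. We use the Efron--Stein inequality in the form
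\begin{equation}\label{eq:ES}
\Var\Phi\le E\sum_j|D_j\Phi|^2 .
\end{equation}
Let $\G$ be the bipartite graph on labels and points with edge weights $a_{ij}=a_i(V_j)$, and let $d_v=\sum_ua_{uv}$ be the weighted degree of a vertex. For a point, $d_j\le\Delta$. For a label, $d_i$ is a sum of independent variables in $[0,\Delta]$ with total mean at most $1+\Delta$. Thus
\begin{equation}\label{eq:deg}
Ee^{\lambda d_i}\le\exp\{2(e^{\lambda\Delta}-1)\}\qquad\text{for all }\lambda>0 .
\end{equation}

\medskip\noindent{\bf Proof of Lemma \ref{lem:HL}}
\begin{proof}
The first assertion is the theorem of Heilmann and Lieb, whose recursion we need. Define $Z$ on every induced subgraph of $\G$. Let $\zeta=\sqrt z$, so that $|\arg\zeta|<\pi/4$. Let $c_v=e^{\tau f(V_v)}$ for a point and $c_v=1$ for a label. Classifying matchings by the partner of $v$ shows that $R_v(\G)=Z(\G)/\{\zeta Z(\G-v)\}$ satisfies
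\[
R_v(\G)=c_v/\zeta+\sum_ua_{uv}/R_u(\G-v).
\]
By induction on the number of vertices, $Z\ne0$ and
\begin{equation}\label{eq:R}
\re R_v(\G)\ge\re(c_v/\zeta)>0 .
\end{equation}
So $\log R_j$ is analytic in the strip $|\im\tau|<\pi/4$, and its imaginary part is bounded by $\pi/2$. Its $r$th Taylor coefficient at a real $\tau$, for $r\ge1$, is therefore at most $\pi(4/\pi)^r$ in modulus. Its derivatives are those of $D_j\log Z$. Letting $z\to\infty$ along the real axis gives the case $z=\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:approx}}
\begin{proof}
Let $\Omega_t$ consist of the points with mark at most $t$, and put $z_t=1/(1-t)$.

\emph{Step 1: passing to a finite $z$.} Suppose for the moment that the main survey has a Poisson size with mean $m$. Let $\mathcal F_t$ be generated by $\Omega_t$ and its marks. A label is absent from $\Omega_t$ with probability $1-t$. The joint density of $\Omega_t$ and of the true matching $M$ of labels to its points is therefore proportional to $(1-t)^{-|M|}\prod_Ma_{ij}$. The main observations outside $\Omega_t$ are independent of these, and $G_0f=0$. Hence
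\[
E\{S(f)\mid\mathcal F_t\}=H_{z_t}(\Omega_t).
\]
This square-integrable martingale converges to $H_\infty(\Omega)$ as $t\uparrow1$. Its paths are smooth between the arrivals of points, so its quadratic variation is the sum of its squared jumps. The jumps are bounded by Lemma \ref{lem:HL}. With $\Phi=H_\infty(\Omega)-H_{z_t}(\Omega_t)$ we obtain $E\Phi^2\le C(1-t)m$.

Let $\Phi_r$ denote $\Phi$ computed from the first $r$ terms of an infinite main sample. For $0<\kappa<1$ the Poisson size lies within $\kappa\sqrt m$ of $m$ with probability at least $c\kappa$, where $c>0$ is absolute. Some $r$ in this range therefore has $E\Phi_r^2\le C(1-t)m/\kappa$. Lemma \ref{lem:HL} gives $|\Phi_m-\Phi_r|\le C\kappa\sqrt m$. Taking $\kappa=(1-t)^{1/3}$, we find that for a main survey of size exactly $m$,
\begin{equation}\label{eq:step1}
E\{H(f)-H_{z_t}(\Omega_t)\}^2\le C(1-t)^{2/3}m .
\end{equation}
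Fix $t$ so that the right side is at most $\eta^2m/4$. The size is $m$ from now on.

\emph{Step 2: Taylor remainders.} Let $\re z>0$ and $|\tau|\le1/4$. For any induced subgraph $\G'$ put $x_v(\G')=c_vZ(\G'-v)/Z(\G')$. By \eqref{eq:R}, $|x_v|\le1/\cos(\pi/4+1/4)\le2$. Furthermore
\begin{equation}\label{eq:x}
x_v(\G')=1-z\sum_u\frac{a_{uv}}{c_uc_v}\,x_v(\G')\,x_u(\G'-v),\qquad|c_uc_v|^{-1}\le2 .
\end{equation}

Say that $\phi$ has majorant $(M_k)_{k\ge0}$ if there are coefficients $\phi_l$ with
\[
\Big|\phi(z)-\sum_{l<k}\phi_lz^l\Big|\le M_k|z|^k\qquad\text{for all }k\ge0,\ \re z>0 .
\]
Then $|\phi_l|\le M_l$. Writing $\mathcal R_k$ for the remainder, we have
\[
\mathcal R_k(\phi\tilde\phi)=\sum_{l<k}\phi_lz^l\mathcal R_{k-l}\tilde\phi+(\mathcal R_k\phi)\tilde\phi .
\]
So the convolution of two majorants is a majorant of the product. By induction on $k$ in \eqref{eq:x}, every $x_v(\G')$ has the majorant
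\[
M_0(v)=2,\qquad M_k(v)=2\sum_ua_{uv}\sum_{l+l'=k-1}M_l(v)M_{l'}(u).
\]
This is the recursion for rooted plane trees. Its solution is $M_k(v)=2^{2k+1}\sum_{\mathsf t}\hom(\mathsf t,v)$, where $\mathsf t$ runs over the at most $4^k$ such trees with $k$ edges. Here $\hom(\mathsf t,v)$ sums the product of the edge weights over all maps from $\mathsf t$ to $\G$ that send the root to $v$.

For a point $j$ of $\G'$ we have
\[
D_jH_z=f(V_j)+z\,x_j(\G')\sum_ia_{ij}\,\partial_\tau\{x_i(\G'-j)/c_j\}\qquad\text{at }\tau=0 .
\]
By Cauchy's estimate on $|\tau|=1/4$, the derivative has majorant $8M_k(i)$. Hence $|\mathcal R_kD_jH_z|\le4M_k(j)|z|^k$ for $k\ge1$.

Any tree $\mathsf t$ with $e\ge1$ edges satisfies $\sum_v\hom(\mathsf t,v)\le\sum_vd_v^e$ (Sidorenko, 1994). To see this, run the walk with transition probabilities $a_{uv}/d_u$ along $\mathsf t$, started from its stationary measure $(d_v)$. The left side is the integral of a product of $e-1$ degrees of visited vertices, and H\"older's inequality bounds it by $\sum_vd_vd_v^{e-1}$. Apply this to two trees joined at their roots. It gives
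\[
\sum_jM_k(j)^2\le4\cdot256^k\sum_vd_v^{2k}.
\]
Now use $d^{2k}\le(2k/\lambda)^{2k}e^{\lambda d}$, \eqref{eq:deg} and \eqref{eq:ES}. There is a positive sequence $(B_k)$, depending only on $\Delta$, such that
\begin{equation}\label{eq:B}
\Var\{\mathcal R_kH_z(\Omega_t)\}\le mB_k^2|z|^{2k},\qquad B_k\le C_\lambda(k/\lambda)^k\ \text{ for every }\lambda>0 .
\end{equation}
The case $k=0$ follows from Lemma \ref{lem:HL}.

\emph{Step 3: recovering the value at $z_t$.} Let $\mathcal B$ be the set of analytic functions on $\re z>0$ with majorant $(B_k)$. It is the unit ball of a normed space.

Suppose $\phi\in\mathcal B$ has all its coefficients zero. Optimising over $k$ in $|\phi(1/y)|\le B_k|y|^{-k}$ shows that, for every $\lambda$, the function $e^{\lambda y}\phi(1/y)$ is bounded on $\re y>0$. Its upper limit on the imaginary axis is at most $B_0$. By the Phragm\'en--Lindel\"of principle it is bounded by $B_0$ throughout. Letting $\lambda\to\infty$ gives $\phi=0$.

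By Montel's theorem there is consequently a $k\ge1$ such that $|\phi(z_t)|\le\eta/2$ whenever $\phi\in\mathcal B$ and $\phi_0=\dots=\phi_k=0$. Restrict evaluation at $z_t$ to the subspace where these coefficients vanish, and extend it with the same norm by the Hahn--Banach theorem. The extension differs from evaluation at $z_t$ by a linear combination of $\phi_0,\dots,\phi_k$. So there are $\gamma_0,\dots,\gamma_k$ with
\[
\Big|\phi(z_t)-\sum_{l\le k}\gamma_l\phi_l\Big|\le\eta/2\qquad\text{for all }\phi\in\mathcal B .
\]

By \eqref{eq:B} this applies to $\phi(z)=\Cov\{X,H_z(\Omega_t)\}/\sqrt m$, for every real $X$ of unit variance. For these functions $\phi(z_t)$ and $\phi_l$ are real, so we may replace the $\gamma_l$ by their real parts. Let $H^{(l)}$ be the $l$th Taylor coefficient of $H_z(\Omega_t)$ and put $A=\sum_l\gamma_lH^{(l)}$. Taking the supremum over $X$ and using \eqref{eq:step1} gives $\Var\{H(f)-A\}\le\eta^2m$.

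Finally, $H^{(0)}=\sum_jf(V_j)1\{u_j\le t\}$. For $l\ge1$, $H^{(l)}$ is the derivative at $\tau=0$ of $C_l\{(1-\tau f)1\{u\le t\}\}$, which is a polynomial in $\tau$ of degree at most $k$. Lagrange interpolation at $\tau=0,1/k,\dots,1$ puts $A$ in the form \eqref{eq:A}.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:mom}}
\begin{proof}
Consider a connected bipartite multigraph with index vertices and value vertices. Give the edge between an index $j$ and a value $v$ the weight $a_j(v)$. Multiply the weights, sum each index over $1,\dots,n+m$, and integrate each value against $\Lambda$. We claim that
\begin{equation}\label{eq:graph}
\text{the result is $O(1)$ if one index is held fixed, and $O(m)$ otherwise.}
\end{equation}
Bound the edges outside a spanning tree by $1+\Delta$, and then remove leaves one at a time. By \eqref{eq:a}, a value leaf contributes $1$ and an index leaf contributes at most $1+\Delta$. This proves \eqref{eq:graph}.

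Expand a joint cumulant multilinearly into cumulants of the summands in \eqref{eq:T}. By independence a term vanishes unless its summands are linked together through shared observations. Write each remaining term as a combination of products of expectations, indexed by the partitions of the summands into blocks.

Fix the partition and the pattern of coincidences among the observation indices. There are boundedly many choices. Each observation $j$ that occurs in a block gives one integration variable $v$, with $dG_j'(v)\le2a_j(v)\,d\Lambda(v)$. Form a graph whose value vertices are these variables and whose index vertices are the observations and labels that occur. Each summand gives a connected part of this graph, and the parts are joined through the shared observations. So \eqref{eq:graph} bounds the sum of the absolute values by $O(m)$.

In the same expansion of a covariance, replacing $G_j$ by $G_j'$ multiplies each integrand by $1+O(\delta)$. This gives the second assertion.
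\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:clt}}
\begin{proof}
Primes refer to $F_m$. Put $w=dF_m/dF$. Then $a_i'=a_i\,G_0w/G_iw=a_i\{1+O(\delta_m)\}$, so Assumption \ref{as:2} holds under $F_m$ with $2\Delta$ for large $m$. Rescale so that $|f|\le1/2$.

Apply Theorem \ref{thm:approx}, with $2\Delta$, to $f$ under $F$ and to $f-G_0'f$ under $F_m$. The two approximants $A$ and $A'$ have the same coefficients. Their difference is therefore $\delta_m$ times a connected statistic. Lemma \ref{lem:mom} gives $\Var'A'=\Var A+o(m)$. It also shows that the cumulants of $A'/\sqrt m$ of order three and higher tend to zero. Since $\eta$ is arbitrary and $v_m$ is bounded away from zero by \eqref{eq:order},
\begin{equation}\label{eq:Hclt}
\Var'H(f)/m=v_m+o(1),\qquad\{H(f)-E'H(f)\}/\sqrt{mv_m}\Longrightarrow\mathsf N .
\end{equation}

Let $g$ range over $1/\nu_0$ and the components of $\psi/\nu_0$. Then $\theta(F_m)$ is a continuously differentiable function of the numbers $G_0'g$, and $\hat\theta$ is the same function of the numbers $H(g)/m$. The latter are unbiased with variance $O(1/m)$, and $G_0'g\to G_0g$. The delta method gives
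\[
\hat\theta-\theta(F_m)=\{H(f)-E'H(f)\}/m+o_p(m^{-1/2}),
\]
which proves the first assertion.

For a fixed bounded $g$ consider the quadratic form
\[
Q(g)=\frac{H(g^2)-W(g)}m=\frac1m\Big\{H(g)^2-\sum_{j\ne k}p_{jk}g(V_j)g(V_k)\Big\}.
\]
Its mean is $(G_0'g)^2+\Var'H(g)/m$. Its variance is $O(1/m)$, by Lemma \ref{lem:HL} and \eqref{eq:ES}. Thus $Q(f)=v_m+o_p(1)$. The functions $\hat f$ and $f$ lie in a fixed finite-dimensional space, in which $\hat f\to f$ in probability. By polarisation the matrix of $Q$ on this space is $O_p(1)$. Hence $Q(\hat f)=v_m+o_p(1)$. As $H(\hat f)=0$, we have $Q(\hat f)=\hat v$.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:prior}}
\begin{proof}
Let $\mathcal E=\{\max_id_i\le\log^2m\}$, and take $m$ so large that $\log^2m\ge\Delta$.

\emph{Step 1: one random factor.} Let $\xi_1,\dots,\xi_n$ be independent with a common law $\mu$ on $[-1,1]$, whose moments are $\mu_1,\mu_2,\dots$. For $0\le\varphi\le2$ put
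\[
Y(\mu,\varphi)=E_\xi\prod_j\Big\{1+s\,\varphi(V_j)\sum_i\xi_ia_i(V_j)\Big\}.
\]
Expanding the product expresses $Y$ as a sum over collections of vertex-disjoint stars in $\G$. A star consists of a label $i$ and a non-empty set $J$ of points, and its weight is $\mu_{|J|}\prod_{j\in J}s\,\varphi(V_j)a_{ij}$.

Hence $\log Y=\sum_{l\ge1}s^lQ_l(\mu)$, where $Q_l$ is a polynomial in $\mu_1,\dots,\mu_l$ with coefficients that depend on the data and on $\varphi$. It is homogeneous of degree $l$ when $\mu_r$ is given degree $r$. The formal substitution $(\mu_1,\mu_2,\dots)=(1,0,\dots)$ leaves only matchings, so
\begin{equation}\label{eq:QC}
Q_l(1,0,\dots,0)=C_l(\varphi).
\end{equation}

We bound the tail of the series by the induction of Gruber and Kunz (1971). Suppose $\mathcal E$ holds and $s$ is complex with $|s|\le1/(16\log^2m)$. We claim that $|Y(\G')/Y(\G'-v)-1|\le1/2$ for every induced subgraph $\G'$ and each of its vertices $v$.

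The quantity inside the modulus is a sum over the stars that contain $v$. A star with $r$ points contributes its weight times $r$ ratios for smaller graphs, each of modulus at most $2$. For a label the sum is therefore at most $e^{1/4}-1$, and for a point it is at most $4|s|\Delta e^{1/4}$. Both are below $1/2$, which proves the claim. It follows that $\log Y$ is analytic in the disc and bounded there by $Cm$.

From now on take $s=m^{-1/(4k)}$. Cauchy's estimate gives
\begin{equation}\label{eq:tail}
\log Y=\sum_{l\le5k}s^lQ_l(\mu)+O\{m(s\log^2m)^{5k}\}=\sum_{l\le5k}s^lQ_l(\mu)+o(1),
\end{equation}
uniformly on $\mathcal E$ and in $\mu$ and $\varphi$.

\emph{Step 2: choosing the moments.} No probability law has the moments used in \eqref{eq:QC}. We reach that point by combining several laws. Consider the densities on $[-1,1]$ proportional to $\exp(-x^2+\sum_{r=1}^{5k}\epsilon_rx^r)$, with the $\epsilon_r$ so small that the second derivative of the exponent is at most $-1$. They form a minimal exponential family, so their vectors of first $5k$ moments fill an open set $O$.

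Let $\mathcal P$ be the space of real polynomials in these moments that have weighted degree at most $5k$ and no constant term. An element of $\mathcal P$ whose gradient vanishes on $O$ is zero. So there are finitely many points $\mu^1,\dots,\mu^L$ of $O$ at which the functionals $Q\mapsto\partial Q/\partial\mu_r$ together span the dual of $\mathcal P$. The map sending an $L$-tuple in $O^L$ to the sum of its evaluation functionals is then a submersion at $(\mu^1,\dots,\mu^L)$. Its image therefore contains a fixed ball about the image of that tuple.

Let $Q_{[l]}$ be the part of $Q$ of weighted degree $l$. For $0\le q\le k$ the functional
\[
Q\longmapsto\frac h{\sqrt m}\sum_{l=1}^k\beta_{lq}\,s^{-l}\,Q_{[l]}(1,0,\dots,0)
\]
has norm $O(|h|m^{-1/4})$. For large $m$ it is thus equal to $Q\mapsto\sum_{r=1}^L\{Q(\mu_h^{qr})-Q(\mu^r)\}$ for some $\mu_h^{qr}\in O$, with $\mu_0^{qr}=\mu^r$. These laws do not depend on the data. Apply the identity to $Q=\sum_{l\le5k}s^lQ_l$. By \eqref{eq:QC} and \eqref{eq:tail}, on $\mathcal E$,
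\begin{equation}\label{eq:match}
\sum_{r=1}^L\log\frac{Y(\mu_h^{qr},\varphi_q)}{Y(\mu^r,\varphi_q)}=\frac h{\sqrt m}\sum_{l=1}^k\beta_{lq}C_l(\varphi_q)+o(1).
\end{equation}

\emph{Step 3: the priors.} For an array $\xi=(\xi_{iqr})$ with entries in $[-1,1]$ define
\[
w=\exp\Big(\frac{h\beta_0}{\sqrt m}f\,1\{u\le t\}\Big)\prod_{q,r}\Big(1+s\,\varphi_q\sum_i\xi_{iqr}a_i\Big),\qquad dF'=\frac{w\,dF}{Fw}.
\]
By \eqref{eq:a}, $|w-1|=O(s)$. The bound \eqref{eq:deg} holds under each $F'$ with a different constant. A union bound over the labels now gives assertion (1).

Let $\Pi_h$ be induced by the law of $\xi$ proportional to
\begin{equation}\label{eq:prior}
\prod_{j=1}^{n+m}G_jw\ \prod_{i,q,r}\mu_h^{qr}(d\xi_{iqr}).
\end{equation}
The likelihood ratio of $F'$ to $F$ is $\prod_jw(V_j)/G_jw$, and the first factor in \eqref{eq:prior} cancels its denominator. So the density of $\bar P_h$ with respect to the law under $F$ is proportional to
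\[
\exp\Big(\frac{h\beta_0}{\sqrt m}\sum_jf(V_j)1\{u_j\le t\}\Big)\prod_{q,r}Y(\mu_h^{qr},\varphi_q).
\]
Together with \eqref{eq:match} this proves assertion (2).

\emph{Step 4: concentration.} The derivative of $w$ in a coordinate with label $i$ is $O(sa_i)$. Its second derivative in coordinates with labels $i$ and $i'$ is $O(s^2a_ia_{i'})$. The corresponding entry of the Hessian of $\sum_j\log G_jw$ is thus bounded by
\[
Cs^2\sum_j\{G_j(a_ia_{i'})+G_ja_i\,G_ja_{i'}\}.
\]
By \eqref{eq:graph} the row sums are $O(s^2)$. So for large $m$ the negative logarithm of the density \eqref{eq:prior} has Hessian at least one half of the identity on the cube. For such a density the inequality of Brascamp and Lieb (1976) states that $\Var g(\xi)\le2E|\nabla g(\xi)|^2$.

Take $g(\xi)=E_{F'}T$. This is a sum of the form treated in \eqref{eq:graph}, with a factor $w(v)/G_jw$ for each observation. Differentiating in a coordinate with label $i$ produces a factor $O(s)$. It also joins the fixed index $i$ to the graph, either to a value vertex or, through a new value vertex, to an observation. By \eqref{eq:graph} every partial derivative is $O(s)$. There are $O(m)$ coordinates, so the variance is $O(s^2m)$. This is assertion (3).
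\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lam}}
\begin{proof}
By Theorem \ref{thm:clt}, the maximal risk of $\hat\theta$ tends to $E\ell(\mathsf N)$. It remains to prove the lower bound.

The visibilities and $\theta$ ignore the marks. The unmarked marginal of each $F'$ in the support of $\Pi_h$ lies in $\Nb$ for large $m$. The maximal risk of any estimator is therefore at least its average risk under each $\Pi_h$.

Rescale so that $|f|\le1$. Fix a sequence of estimators, and pass to a subsequence along which the maximal risk tends to its lower limit and $v_m\to v$. Fix $\eta<\sqrt v$ and take $A$ from Theorem \ref{thm:approx}. Passing to a further subsequence, we may assume that the finitely many covariances used below converge after division by $m$. In particular let $\Var A/m\to\sigma^2$ and $\Cov\{S(f),A\}/m\to c$. Since $A$ is a function of the marked points, $\Cov\{S(f),A\}=\Cov\{H(f),A\}$. Projecting $H(f)$ on $A$ gives
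\begin{equation}\label{eq:proj}
\sigma>0,\qquad c^2/\sigma^2\ge v-\eta^2 .
\end{equation}

Combine Lemma \ref{lem:mom}, conditionally on $F'$, with assertions (1) and (3) of Lemma \ref{lem:prior}. It follows that connected statistics, centred at their means under $\bar P_h$ and divided by $\sqrt m$, have bounded variances under $\bar P_h$. They are also jointly asymptotically normal, with the same limiting covariances as under $F$. In particular $X=(A-\bar E_0A)/\sqrt m$ tends to $N(0,\sigma^2)$ under $\bar P_0$.

Next we identify the constants $c_{m,h}$. Put $K(h)=\log\bar E_0(e^{hX}1_{\mathcal E})$. By assertions (1) and (2), the probability law proportional to $e^{hX}1_{\mathcal E}\,d\bar P_0$ has density at most $1+o(1)$ with respect to $\bar P_h$. The variance of $X$ under that law is $K''(h)$, which is therefore bounded uniformly for bounded $h$. Also $K(0)\to0$ and $K'(0)=O(1)$. Hence $K$ is bounded on bounded sets, the variables $e^{hX}1_{\mathcal E}$ are uniformly integrable, and $K(h)\to h^2\sigma^2/2$. Consequently, under $\bar P_0$,
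\begin{equation}\label{eq:lan}
\log(d\bar P_h/d\bar P_0)=hX-h^2\sigma^2/2+o_p(1).
\end{equation}

Let $g$ be $1/\nu_0$ or a component of $\psi/\nu_0$. Le Cam's third lemma and the boundedness of the variances give
\[
\{\bar E_hS(g)-\bar E_0S(g)\}/\sqrt m\to h\lim\Cov\{S(g),A\}/m .
\]
By assertion (3), $G_0'g=\bar E_hS(g)/m+o_p(m^{-1/2})$ under $\Pi_h$. By assertion (1), $\bar E_0S(g)/m\to G_0g$. The delta method now yields numbers $\bar\theta_m$, not depending on $h$, such that
\begin{equation}\label{eq:shift}
\theta(F')=\bar\theta_m+ch/\sqrt m+o_p(m^{-1/2})\qquad\text{under }\Pi_h .
\end{equation}

We use the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that, in experiments satisfying \eqref{eq:lan} with $X\Rightarrow N(0,\sigma^2)$, every sequence of estimators obeys
\[
\sup_{I\text{ finite}}\liminf_m\max_{h\in I}\bar E_h\,\ell\Big(\sqrt{m/v}\,(\tilde\theta-\bar\theta_m-ch/\sqrt m)\Big)\ge E\ell\Big(\frac{c\,\mathsf N}{\sigma\sqrt v}\Big).
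\]
The loss is bounded and has limits at $\pm\infty$, so it is uniformly continuous. We may therefore replace $v$ by $v_m$ on the left and, by \eqref{eq:shift}, the target by $\theta(F')$. By \eqref{eq:proj} the lower limit of the maximal risk is at least $E\ell\{(1-\eta^2/v)^{1/2}\mathsf N\}$. Let $\eta\to0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:alpha}}
\begin{proof}
Centre and rescale so that $G_0b=0$ and $|b|\le1/2$, and take $f=b$ in \eqref{eq:Z}. Put $J(\alpha)=\log Z(\infty,\alpha;\Omega)$. Up to a constant the conditional log-likelihood is $\alpha S(b)-J(\alpha)$, which is concave. Deleting the points one at a time in Lemma \ref{lem:HL} gives $|J'''|\le Cm$.

Consider any sequence $(\alpha_m,F_m)$ in the neighbourhood. Under it $J'(\alpha_m)$ and $J''(\alpha_m)$ are the conditional mean and variance of $S(b)$ given $\Omega$. The functions $a_i$ are multiplied by $e^{-\alpha_mb}$ and by constants $1+O(\delta_m)$. The argument leading to \eqref{eq:Hclt}, applied to $S(b)-A'$, shows that
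\[
EJ''(\alpha_m)/m=I_m+o(1),\qquad\{S(b)-J'(\alpha_m)\}/\sqrt{mI_m}\Longrightarrow\mathsf N .
\]
By Lemma \ref{lem:HL} and \eqref{eq:ES}, $\Var J''(\alpha_m)=O(m)$. A Taylor expansion of the monotone score now shows that a maximiser exists with probability tending to one and that $\sqrt{mI_m}(\hat\alpha-\alpha_m)\Rightarrow\mathsf N$. This gives the upper bound.

For the lower bound take $\alpha=h/\sqrt m$, and use the construction of Lemma \ref{lem:prior} with $-h$ in place of $h$. In \eqref{eq:prior} replace $G_jw$ by $G_j(we^{\alpha b})$ for $j>n$. The denominators again cancel. The proofs of assertions (1) and (3) are unchanged, because the extra factor $e^{\alpha b}=1+O(m^{-1/2})$ does not depend on $\xi$. The marginal density acquires the factor $e^{\alpha S(b)}$, so assertion (2) holds with $S(b)-A$ in place of $A$.

As in the preceding proof, work along a subsequence on which $I_m\to I$. We obtain \eqref{eq:lan} with
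\[
\sigma^2=\lim\Var\{S(b)-A\}/m=I+\lim\Var\{H(b)-A\}/m\in[I,\,I+\eta^2].
\]
The parameter is exactly $h/\sqrt m$. The H\'ajek--Le Cam theorem bounds the lower limit of the maximal risk below by $E\ell(\sqrt I\,\mathsf N/\sigma)$. Let $\eta\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. Roy. Statist. Soc. B} 32, 283--301.
\bibitem{Bar} Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2024). De Finetti's theorem and related results for infinite weighted exchangeable sequences. \emph{Bernoulli} 30. arXiv:2304.03927.
\bibitem{Barv} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\bibitem{BK} Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Adv. Appl. Math.} 7, 55--69.
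\bibitem{BL} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\bibitem{CH} Chaudhuri, S. and Handcock, M. S. (2018). A conditional empirical likelihood based method for model parameter estimation from complex survey datasets. \emph{Statistics and Applications} 16, 245--268. arXiv:1905.00803.
\bibitem{Chen} Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
\bibitem{CM} Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.
\bibitem{EP} Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.
\bibitem{GVW} Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. \emph{Ann. Statist.} 16, 1069--1112.
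\bibitem{God} Godsil, C. D. (1981). Matchings and walks in graphs. \emph{J. Graph Theory} 5, 285--297.
\bibitem{GK} Gruber, C. and Kunz, H. (1971). General properties of polymer systems. \emph{Comm. Math. Phys.} 22, 133--161.
\bibitem{HLP} Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.
\bibitem{HL} Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. \emph{Comm. Math. Phys.} 25, 190--232.
\bibitem{JSV} Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 671--697.
\bibitem{Kal} Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. \emph{J. Amer. Statist. Assoc.} 73, 167--170.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
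\bibitem{Lin} Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. \emph{Ann. Statist.} 11, 486--497.
\bibitem{MTK} Morikawa, K., Terada, Y. and Kim, J. K. (2022). Semiparametric adaptive estimation under informative sampling. arXiv:2208.06039.
\bibitem{NS} Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\bibitem{Sid} Sidorenko, A. (1994). A partially ordered set of functionals corresponding to graphs. \emph{Discrete Math.} 131, 263--277.
\bibitem{Str} Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. \emph{Ann. Statist.} 24, 879--901.
\bibitem{Tib} Tibshirani, R. J., Barber, R. F., Cand\`es, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. \emph{Advances in Neural Information Processing Systems} 32.
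\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{Var} Vardi, Y. (1985). Empirical distributions in selection bias models. \emph{Ann. Statist.} 13, 178--203.
\bibitem{YM} Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{thebibliography}

\end{document}
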